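# On the uniform recovery order of multi stage ℓ₁ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted ℓ₁ methods outperform plain ℓ₁ minimization on typical signals. We ask whether they enlarge the sparsity level up to which *all* signals are recovered. For every matrix, a second stage does not. Our main result concerns Gaussian $m\times n$ matrices with $C\log n\le m\le\delta_0n$, and reweighting schemes that discount a fixed fraction $\rho$ of the first solution, where $C$ and $\delta_0$ depend on $\rho$. With probability exponentially close to one, $(n/m)^{\rho^2/32}$ further stages do not raise this level even by one. For the iterated two stage method and nearly square Gaussian matrices, the same holds with any number of stages.

## I. INTRODUCTION

In compressed sensing one observes $y=Ax^*$, where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$ and $m<n$. The unknown $x^*$ belongs to the set $\Sigma_s$ of vectors with at most $s$ nonzero entries. For a generic matrix, the sparsest solution of $Ax=y$ is $x^*$ whenever $2s\le m$. Finding that solution is NP-hard in general, so one solves instead

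$$\min\|x\|_1\quad\text{s.t.}\quad Ax=y.\tag{1}$$

The reach of this relaxation is described by the null space property.

**Lemma I.1** (see [3]). *The following are equivalent.*

*i. Every $x^*\in\Sigma_s$ is the unique solution of (1) with $y=Ax^*$.*

*ii. $\|h_S\|_1<\|h_{S^c}\|_1$ for every nonzero $h\in\ker A$ and every $S$ with $|S|=s$.*

We write $\kappa(A)$ for the largest such $s$. For Gaussian matrices with $m/n$ small, Donoho and Tanner [5] proved the lower bound $\kappa(A)\ge(1-o(1))\,m/(2e\log(n/m))$, their *strong threshold*.

### A. The reweighted, alternating and two stage relaxations

Several methods try to improve on (1) by solving it again with smaller weights on the large entries. They include reweighted ℓ₁ minimization [4], the alternating ℓ₁ algorithm [1] and iterative support detection [7]. The two stage method of Chrétien [2] is the simplest: it solves (1), removes the penalty from the $\rho m$ largest entries, and solves once more.

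The guarantee in [2] assumes that the first stage has found most of the support. Khajehnejad, Xu, Avestimehr and Hassibi [6] proved that two steps improve the recovery of *typical* signals, for certain amplitude distributions, and left the question of strong thresholds open. Yin and Xin [8] showed that a family of iterative ℓ₁ methods does at least as well as (1) for uniform recovery. The closest negative result is due to Davies and Gribonval [9], who built special matrices on which reweighting fails together with (1).

### B. Our results

We prove that reweighting leaves the order of uniform recovery exactly equal to $\kappa(A)$ in three settings.

- **Every matrix, two stages** (Proposition II.1).
- **Gaussian matrices with $C\log n\le m\le\delta_0n$, up to $(n/m)^{\rho^2/32}$ further stages** of any $\rho$-scheme, as defined in Section II (Theorem III.1). Some signal with $\kappa(A)+1$ nonzero entries has 99.9% of its support missed by all the iterates together.
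- **Gaussian matrices with $(1-\delta_0)n\le m<n$, any number of stages** of the iterated two stage method (Theorem IV.1).

The second is the main result. It is an equality between two random integers, and its proof does not require the exact value of either.

## II. THE MULTI STAGE ℓ₁ MET﻿HOD

Write $\|x\|_w=\sum_iw_i|x_i|$, and $\|\cdot\|$ for Euclidean and operator norms.

---
**Algorithm 1** Multi stage ℓ₁ algorithm

**Input** $A$, $y$ and $r\in\mathbb N$.

Step 0: let $x^{(0)}$ solve (1).

Step $t=1,\dots,r$: compute weights $w^{(t)}$ from $x^{(0)},\dots,x^{(t-1)}$, and take $x^{(t)}\in\operatorname{argmin}\{\|x\|_{w^{(t)}}:Ax=y\}$.

**Output** $x^{(0)},\dots,x^{(r)}$.

---

Ties are broken by a rule that sees only the set of minimizers and the previous iterates. All rules are measurable. We call the algorithm a **$\rho$-scheme** if the following hold on every input and at every step.

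- **(W1)** $0\le w^{(t)}_i\le1$, and $w^{(t)}_i=1$ if all previous iterates vanish at $i$.
- **(W2)** If $x^{(0)}\in\Sigma_m$, then $\|x^{(t')}\|_{w^{(t)}}\le(1-\rho)\|x^{(0)}\|_1$ for some $t'<t$.

The weights are otherwise arbitrary. Here are the main examples.

*The iterated two stage method* gives weight 0 to the $\tau\ge\rho m$ largest nonzero entries of the last iterate, and weight 1 to the others. The ℓ₁ norm of the remaining entries does not increase along the iteration, and it starts at or below $(1-\rho)\|x^{(0)}\|_1$. So (W2) holds. It also holds if the released sets are accumulated.

*Concave penalties.* Let $\psi$ be concave and nondecreasing, with $\psi(0)=0$ and right derivative $\psi'(0)=1$. Take $w_i^{(t)}=\psi'(|x_i^{(t-1)}|)$. Then $\sum_i\psi(|x_i^{(t)}|)$ is nonincreasing and $u\psi'(u)\le\psi(u)$. So (W2) holds if $\psi$ is tuned to satisfy $\sum_i\psi(|x_i^{(0)}|)\le(1-\rho)\|x^{(0)}\|_1$. This covers the reweighted algorithm, $\psi(u)=b\log(1+u/b)$, and the alternating algorithm, $\psi(u)=\min(u,b)$, with $\rho=0.3$ whenever $b\le\|x^{(0)}\|_1/(2m)$.

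Our difficult signals come from one linear program. For $|S|=s$ and $\sigma\in\{\pm1\}^S$, let

$$q=q(S,\sigma)=\tfrac1s\min\{\|z\|_1:\ Az=Ax,\ \operatorname{supp}z\subset S^c,\ \operatorname{supp}x\subset S,\ \langle\sigma,x_S\rangle=s\}.\tag{2}$$

By Lemma I.1, $s>\kappa(A)$ if and only if $q\le1$ for some such pair. Linear programming duality, used for the null space property in [10], gives a vector $\lambda^0$ with

$$A_S^T\lambda^0=q\sigma,\qquad\|A_{S^c}^T\lambda^0\|_\infty\le1.\tag{3}$$

**Proposition II.1.** *For every $A$ there is $x^*\in\Sigma_{\kappa(A)+1}$ such that (1) has a solution $z\ne x^*$ with support disjoint from that of $x^*$. If $x^{(0)}=z$, no weights satisfying (W1) make $x^*$ the unique minimizer at Step 1.*

*Proof.* Take $s=\kappa(A)+1$, a pair with $q\le1$, and a solution $(x^*,z)$ of (2). By (3), $\|A^T\lambda^0\|_\infty\le1$ and $\langle\lambda^0,y\rangle=qs=\|z\|_1$. Hence $z$ solves (1). Moreover,
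$$\|z\|_w\le qs\le\|x^*\|_1=\|x^*\|_w.\qquad\square$$

If $q<1$, complementary slackness shows that *every* solution of (1) vanishes on $S$. The argument says nothing about the support of $x^{(1)}$, so later stages need a different approach.

## III. MAIN RESULTS

In this section $A$ has independent $N(0,1)$ entries. We fix $0<\eta\le10^{-8}$ and use the notations

$$R=\sqrt{2\log(n/m)},\qquad s_*=\frac{m}{eR^2},\qquad s_+=\lceil(1+9\eta)s_*\rceil.$$

The assumption $C\log n\le m\le\delta_0n$ makes $R$ and $s_*$ as large as we wish, and $o(\cdot)$ refers to the limit $R,s_*\to\infty$. In particular $s_+=o(m)$. "With high probability" means with probability at least $1-e^{-cm}$, where $c>0$ depends on $\eta$.

The number of pairs $(S,\sigma)$ with $|S|\le s_+$ is at most

$$(2en/s_+)^{s_+}\le\exp\Big(\frac m{2e}+2\eta m\Big).\tag{4}$$

Let $\mathbb B$ be the unit ball of $\mathbb R^m$ and $P_S=\operatorname{conv}\{\pm a_i:i\notin S\}$. Let $\mathcal G_S$ be the event

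$$(1-\eta)R\,\mathbb B\subset P_S\qquad\text{and}\qquad\operatorname{vol}P_S\le\operatorname{vol}\big((1+\eta)R\,\mathbb B\big).$$

We first show that on average only $e^{O(\eta m)}$ pairs have $q\le1$. We then show that each has conditional probability at most $e^{-c(\rho)m}$ of being uncovered by the scheme.

**Lemma III.1.** *With high probability, $\mathcal G_S$ holds and $\|A_S\|\le3\sqrt m$ for all $|S|\le s_+$.*

*Proof.* The standard bound $\mathbb P(\|A_S\|>\sqrt m+\sqrt{|S|}+t)\le e^{-t^2/2}$ gives

$$\mathbb P(\|A_S\|>3\sqrt m)\le e^{-m}.\tag{5}$$

With (4), this proves the last claim.

For unit $u$, the halfspace $\{\langle\cdot,u\rangle\ge(1-\eta)R\}$ has Gaussian measure $p\ge(m/n)^{1-\eta}$. Halfspaces cut $2n$ points in at most $e^{mR^2}$ ways. By the relative Vapnik–Chervonenkis inequality [11], the probability that one of these halfspaces contains fewer than $np/2$ columns is at most
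$$4\exp(mR^2-np/16)\le e^{-m}.$$
Since $np/2>s_+$, the support function of every $P_S$ is then at least $(1-\eta)R$.

It remains to bound the volume of $P_\emptyset\supset P_S$, which we decompose into cones over its facets. The cone over $m$ given signed columns has volume $|\det|/m!$, and $\mathbb E|\det|\le\sqrt{m!}$. The distance $D$ from the origin to their affine hull has law $|N(0,1/m)|$, and $|\det|$ is $D$ times an independent factor. These columns span a facet with conditional probability $(1-\pi(D))^{n-m}$, where $\pi(t)=\mathbb P(|N(0,1)|>t)$. Thus

$$\mathbb E\operatorname{vol}P_\emptyset\le\frac1{\sqrt{m!}}\int_0^\infty2^m\binom nm(1-\pi(t))^{n-m}\,mt\,e^{-mt^2/2}\,dt.$$

The range $t>R$ contributes at most $(2e)^m$ to the integral. For $t\le R$, use $\binom nm(1-\pi(t))^{n-m}\le\pi(t)^{-m}$ and the Mills ratio bound $2e^{-t^2/2}/\pi(t)\le\sqrt{2\pi}(t+1)$. Since $(2\pi)^{m/2}/\sqrt{m!}=e^{o(m)}\operatorname{vol}\mathbb B$, we obtain
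$$\mathbb E\operatorname{vol}P_\emptyset\le e^{o(m)}\operatorname{vol}(R\,\mathbb B).$$
Markov's inequality concludes. $\square$

The first moment estimates in the next lemma recover the exponent of [5]. Part iii combines a second moment bound with concentration, as in Frieze [12]. A related two point estimate appears in [13].

**Lemma III.2.**

*i. We have $\sum\mathbb P(\mathcal G_S,\ q(S,\sigma)\le1)\le e^{7\eta m}$, where the sum is over pairs with $|S|\le s_+$.*

*ii. With high probability, $\|h_{S^c}\|_1\ge(1-7\eta)\sqrt{s_*}\,\|h_S\|$ for all $h\in\ker A$ and $|S|\le s_+$.*

*iii. With high probability, $\kappa(A)<s_+$.*

*Proof.* Let $\mathcal E(S,\theta)$ be the event that some $h\in\ker A$ has $\|h_S\|=1$ and $\|h_{S^c}\|_1\le\theta\sqrt{s_*}$. Take an $\eta/10$-net of the unit sphere of $\mathbb R^S$, of size $e^{o(m)}$.

Suppose that $\mathcal E(S,\theta)$ and $\mathcal G_S$ hold and that $\|A_S\|\le3\sqrt m$. The net point $u$ nearest to $h_S$ then satisfies
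$$A_Su\in(\theta+\eta)\sqrt{s_*}\,P_S.$$
Put $\Theta=(1+\eta)(\theta+\eta)$. The set on the right has at most the volume of the ball of radius $\Theta\sqrt{m/e}$.

For fixed $u$, the vector $A_Su$ is standard Gaussian and independent of $P_S$. Centered balls maximize Gaussian measure at given volume. Chernoff's bound gives $\mathbb P(\chi_m^2\le tm)\le\exp(m((e-1)t-1)/2)$. Together with (5), these facts yield

$$\mathbb P(\mathcal G_S\cap\mathcal E(S,\theta))\le\exp\Big(-\frac m{2e}+\frac{e-1}{2e}(\Theta^2-1)m+o(m)\Big)+e^{-m}.$$

If $q\le1$, then $\mathcal E(S,1+5\eta)$ holds by the Cauchy–Schwarz inequality. Here $\Theta^2-1\le15\eta$, and (4) gives i. For $\theta=1-7\eta$ we have $\Theta^2-1\le-9\eta$, so (4) and Lemma III.1 give ii.

For iii, let $s=s_+$ and $L=\lceil e^{m/(2es)}\rceil$. Since $sL\le n$, we can choose $s$ disjoint blocks of $L$ indices. Consider the $L^s$ vectors $u=\mathbf 1_S/\sqrt s$ with one index in each block. Let $Z$ count those with $\|Au\|^2\le m/e$. Each is counted with probability $\exp(-m/(2e)+o(m))$.

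Take two of them with inner product $\omega$, and put $v=(1-\omega)/(1+\omega)$ and $\mu=(e-1)/(1+\omega)$. By Chernoff's bound, both are counted with probability at most

$$e^{\mu m/e}\big[(1+\mu(1+\omega))(1+\mu(1-\omega))\big]^{-m/2}
=\exp\Big\{\frac m2\Big[v-\frac{1+v}e-\log(1+(e-1)v)\Big]\Big\}.$$

The function $f(t)=\log(1-v+ve^t)$ satisfies $f'(0)=v$ and $f''(t)\ge v(1-v)e^{-t}$ for $t\ge0$. Taylor's formula gives $f(1)\ge v+v(1-v)/e$. Also $1+2v-v^2\ge2-\omega$. So the probability is at most $\exp(-(2-\omega)m/(2e))$.

For a uniformly chosen pair, $s\omega$ is binomial with parameters $s$ and $1/L$. Hence
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(m)}\,\mathbb EL^{s\omega}\le e^{o(m)}2^s=e^{o(m)},$$
and $\mathbb P(Z>0)\ge e^{-o(m)}$.

The function $\min_u\|Au\|$ is 1-Lipschitz in $A$. By Gaussian concentration it is at most $(1+\eta)\sqrt{m/e}$ with high probability. On $\mathcal G_S$, the corresponding vector $A\mathbf 1_S$ has a representation supported in $S^c$ with ℓ₁ norm at most $\frac{1+\eta}{1-\eta}\sqrt{ss_*}<s$. $\square$

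The signal produced by (2) depends on its own columns. The next lemma shows that these columns nevertheless keep almost all their randomness. Conditioning on a primal and dual solution is a known device (see [14]). Here it introduces a Jacobian, as in the Kac–Rice formula. We identify $x$ with $x_S$.

**Lemma III.3.** *Fix $(S,\sigma)$ with $2\le s\le m$. Almost surely, $q\ne1$, the triple $(x,z,\lambda^0)$ is unique, and $x$ and $z$ have exactly $s$ and $m+1-s$ nonzero entries.*

*Let $\mathcal F$ be generated by $A_{S^c},x,z,\lambda^0$, and let $y=Az$. Let $\mathbb Q$ be the standard Gaussian law of $A_S$ conditioned on the linear equations $A_Sx=y$ and $A_S^T\lambda^0=q\sigma$, with $x,y,\lambda^0,q$ held fixed. For every event $H$,*
$$\mathbb P(H\mid\mathcal F)\le3^s\,\mathbb Q(H)^{1/2}.$$

*Proof.* A basic optimal solution of (2) has at most $m+1-s$ nonzero entries in $z$. Any $m$ columns are independent almost surely, so the support sizes are as stated. Let $B=\operatorname{supp}z$ and $\beta=\operatorname{sign}z_B$. Then $A_B^T\lambda^0=\beta$.

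Now fix $A_{S^c}$ and any candidate $(B,\beta)$. The space $E=(\operatorname{range}A_B)^\perp$ has dimension $s-1$. Let $\lambda_B\in E^\perp$ solve $A_B^T\lambda_B=\beta$. Write $x=\sigma+\xi$ and $\lambda^0=\lambda_B+u$, with $\xi\in\sigma^\perp$ and $u\in E$. Denoting orthogonal projections by $\Pi$, put
$$M=\Pi_EA_S|_{\sigma^\perp},\qquad g=\Pi_EA_S\sigma,\qquad g'=\Pi_{\sigma^\perp}A_S^T\lambda_B.$$
These are linear coordinates on three orthogonal blocks of $A_S$. The conditions $A_Sx\in E^\perp$ and $A_S^T\lambda^0\in\mathbb R\sigma$ read

$$g=-M\xi,\qquad g'=-M^Tu.\tag{6}$$

The matrix $M$ is almost surely invertible, so the candidate $(x,\lambda^0)$ is a function of $A_{S\cup B}$. Almost surely no other column satisfies $|\langle a_i,\lambda^0\rangle|=1$, which gives uniqueness. The kernel of $A_{S\cup B}$ is a uniformly distributed line, which gives $q\ne1$.

Change variables from $(g,g')$ to $(\xi,u)$. The Jacobian is $(\det M)^2$. Given $(\xi,u)$, the matrix $A_S$ therefore has density proportional to $(\det M)^2$ with respect to the Gaussian measure on the subspace (6).

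Condition also on $y=A_Sx$, which determines $z$ and $q$. The reference measure becomes $\mathbb Q$. The candidate is optimal exactly when $\operatorname{sign}z_B=\beta$ and $\|A_{S^c}^T\lambda^0\|_\infty\le1$, and this depends only on the conditioned variables. Consequently
$$\mathbb P(H\mid\mathcal F)=\frac{\mathbb E_{\mathbb Q}[(\det M)^2\mathbf 1_H]}{\mathbb E_{\mathbb Q}(\det M)^2}.$$

A polynomial $f$ of degree at most $s$ in Gaussian variables satisfies $\mathbb Ef^4\le9^s(\mathbb Ef^2)^2$ [15, Ch. 5]. Apply this to $\det M$ and use the Cauchy–Schwarz inequality. $\square$

We turn to the later stages. Let $\lambda^t$ be the solution of least Euclidean norm of the dual of Step $t$:

$$\max\langle\lambda,y\rangle\quad\text{s.t.}\quad|\langle a_i,\lambda\rangle|\le w_i^{(t)}\ \text{ for all }i.\tag{7}$$

Say that $i$ is **hit** if $|\langle a_i,\lambda^t\rangle|=1$ for some $1\le t\le r$. By (W1) and complementary slackness, an index outside $\operatorname{supp}x^{(0)}$ which is not hit lies in the support of no iterate.

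Part ii of the next lemma adapts the random sampling argument of Clarkson and Shor [16] (see also [17]) to an adaptive sequence of programs.

**Lemma III.4.** *Fix $y$, a vector $z$ and a scheme satisfying (W1). Consider matrices for which $z$ is the unique solution of (1). Let $S_0$ be disjoint from $\operatorname{supp}z$. For $J\subset S_0$, let $A^J$ be $A$ with the columns in $S_0\setminus J$ replaced by zero.*

*i. If at least $j\ge1$ indices of $S_0$ are hit in the run on $(A,y)$, there is $J\subset S_0$ with $|J|=j$ such that all of $J$ is hit in the run on $(A^J,y)$.*

*ii. Let the columns in $J$ be independent random vectors, with the other columns of $A^J$ fixed. Suppose that all $\lambda^t$ lie almost surely in a set $\Lambda$, and that $\mathbb P(|\langle a_i,\lambda\rangle|\ge1)\le p$ for $i\in J$ and $\lambda\in\Lambda$. Then all of $J$ is hit with probability at most $(8rp)^{|J|}$.*

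*Proof.* i. By convexity, deleting constraints of (7) which are slack at $\lambda^t$ changes neither $\lambda^t$ nor the set of primal minimizers.

Let $K_t$ be the set of indices of $S_0$ hit up to Step $t$, and take the first $t$ with $|K_t|\ge j$. For $K_{t-1}\subset K\subset S_0$, the runs on $A^K$ and $A$ agree before Step $t$. Let $\lambda(K)$ be the dual solution at Step $t$ for $A^K$. Call $K$ *full* if $|\langle a_i,\lambda(K)\rangle|=1$ for all $i\in K\setminus K_{t-1}$.

Start from the full set $K_{t-1}$. If $\lambda(K)$ violates the constraint of some $i\notin K$, add $i$ and recompute the dual solution. Then delete the slack indices outside $K_{t-1}$. The new set is full. Its dual value is smaller, or is equal with a solution of larger norm, so this process terminates.

At termination $\lambda(K)=\lambda^t$ and $K\subset K_t$. Add the remaining indices of $K_t$ one at a time. We have joined $K_{t-1}$ to $K_t$ through full sets whose size increases by at most one per move. One of them has size $j$.

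ii. We may assume $0<rp\le1/8$. Draw $N=\lfloor1/(2rp)\rfloor$ independent copies of each column in $J$. For a choice $\mathbf c$ of one copy per index, let $H_{\mathbf c}$ be the event that, in the corresponding run,

- all of $J$ is hit, and
- every unchosen copy $a$ satisfies $|\langle a,\lambda^t\rangle|<1$ for all $1\le t\le r$.

If $p_J$ is the probability to be bounded, then
$$\mathbb P(H_{\mathbf c})\ge p_J(1-rp)^{(N-1)|J|}\ge2^{-|J|}p_J.$$

These events are disjoint. Suppose that $H_{\mathbf c}$ and $H_{\mathbf c'}$ both hold, and let $D$ be the set of indices where the choices differ. Assume inductively that the iterates of the two runs agree and vanish on $D$ before Step $t$. The weights at Step $t$ then agree and equal 1 on $D$.

The dual solution of each run is thus feasible for the other, so the two coincide. Their common value is slack on $D$ in both runs. Hence the two sets of primal minimizers vanish on $D$ and coincide, which completes the induction. It follows that no index of $D$ is hit, so $D=\emptyset$.

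Summing over $\mathbf c$ gives $p_J\le(2/N)^{|J|}\le(8rp)^{|J|}$. $\square$

These lemmas give our main theorem.

**Theorem III.1.** *For every $\rho\in(0,1)$ there are $\delta_0,c,C>0$ with the following property. Let $A$ be standard Gaussian with $C\log n\le m\le\delta_0n$. Fix a $\rho$-scheme with $r\le(n/m)^{\rho^2/32}$.*

*With probability at least $1-e^{-cm}$, there is a vector $x^*$ with exactly $s=\kappa(A)+1$ nonzero entries such that the run on $y=Ax^*$ satisfies*
$$\Big|\operatorname{supp}x^*\cap\bigcup_{t=0}^r\operatorname{supp}x^{(t)}\Big|\le\frac s{1000}.$$
*The vector $x^*$ can be chosen as a function of $A$ alone.*

*Proof.* Put $\varepsilon=\rho^2/10^4$ and $\eta=\varepsilon^2/7$. For a pair $(S,\sigma)$ with $s_*/2\le s\le s_+$, let $\mathcal R(S,\sigma)$ be the $\mathcal F$-measurable event that $\mathcal G_S$ holds and

$$q<1,\qquad\|x\|^2\le(1+25\eta)s,\qquad q\sqrt s\le3\sqrt m\,\|\lambda^0\|.\tag{8}$$

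*Choice of the signal.* Take a pair of size $s=\kappa(A)+1$ with $q\le1$, and let $x^*=x$ be given by (2). With high probability $s\le s_+$ by Lemma III.2.iii, and Lemma III.2.ii gives
$$s\ge\|z\|_1\ge(1-7\eta)\sqrt{s_*}\,\|x\|\ge(1-7\eta)\sqrt{s_*s}.$$
This implies $s\ge s_*/2$ and the second inequality in (8). The third follows from (3) and Lemma III.1. So $\mathcal R(S,\sigma)$ holds for this pair with high probability.

We now fix an arbitrary pair, condition on $\mathcal F$, and assume $\mathcal R(S,\sigma)$.

*The conditional means.* Put $\tilde x=sx/\|x\|^2$. Under $\mathbb Q$,
$$A_S=(b_i)_{i\in S}+\Pi_{(\lambda^0)^\perp}\,G\,\Pi_{x^\perp},\qquad b_i=\frac{\tilde x_i}s\,y+q(\sigma_i-\tilde x_i)\frac{\lambda^0}{\|\lambda^0\|^2},$$
where $G$ is standard Gaussian. Let $\mathbb Q'$ be the law obtained by omitting the factor $\Pi_{x^\perp}$. Under $\mathbb Q'$ the columns are independent.

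Under either law (3) holds. So $z$ is the unique solution of (1) for the data $y$, even after some columns in $S$ are set to zero. By $\mathcal G_S$, (W1) and (W2), all the dual solutions $\lambda^t$ with $t\ge1$ then belong to
$$\Lambda=\{\lambda:\ \|\lambda\|\le2/R,\ \ 0\le\langle\lambda,y\rangle\le(1-\rho)s\}.$$

For $\lambda\in\Lambda$, (8) gives $q\|\lambda\|/\|\lambda^0\|\le6\sqrt{2e}<14$. Therefore
$$|\langle\lambda,b_i\rangle|\le1-\rho+15|\sigma_i-\tilde x_i|.$$

Both $\|\sigma-\tilde x\|^2$ and $\|\sigma-x\|^2$ are at most $25\eta s$. Hence the set
$$X=\{i\in S:|\sigma_i-\tilde x_i|>\rho/30\}$$
has at most $\varepsilon s/2$ elements. Put $S_0=S\setminus X$. For $i\in S_0$ and $\lambda\in\Lambda$ we have $|\langle\lambda,b_i\rangle|\le1-\rho/2$, and so
$$\mathbb Q'(|\langle\lambda,a_i\rangle|\ge1)\le p:=2e^{-\rho^2R^2/32}.$$

*Few indices are hit.* Let $j=\lceil\varepsilon s\rceil$. For $J\subset S_0$ of size $j$, let $H_J$ be the event that all of $J$ is hit in the run on $(A^J,y)$. It depends only on the columns in $J\cup X$. Apply Lemma III.4.ii conditionally on $A_X$. Since $r\le e^{\rho^2R^2/64}$ and $jR^2\ge\varepsilon m/(2e)$, we get
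$$\mathbb Q'(H_J)\le\big(16e^{-\rho^2R^2/64}\big)^j\le e^{-28\varepsilon^2m+o(m)}.$$

Next, put $\alpha=\|x_{J\cup X}\|^2/\|x\|^2$. Then
$$\alpha\le\big(2|J\cup X|+2\|x-\sigma\|^2\big)/s\le4\varepsilon.$$
The laws of $A_{J\cup X}$ under $\mathbb Q$ and $\mathbb Q'$ differ only in that $m-1$ independent coordinates have variance $1-\alpha$ instead of 1. The second moment of their likelihood ratio is
$$(1-\alpha^2)^{-(m-1)/2}\le e^{16\varepsilon^2m}.$$
By the Cauchy–Schwarz inequality, $\mathbb Q(H_J)\le e^{-6\varepsilon^2m+o(m)}$.

Let $H$ be the event that at least $j$ indices of $S_0$ are hit in the run on $(A,y)$. By Lemma III.4.i, it is covered by at most $2^s=e^{o(m)}$ events $H_J$. Lemma III.3 now gives
$$\mathbb P(H\mid\mathcal F)\le e^{-3\varepsilon^2m+o(m)}\le e^{-2\varepsilon^2m}.$$

*Conclusion.* By Lemma III.2.i, the probability that $\mathcal R(S,\sigma)\cap H$ occurs for some pair is at most $e^{7\eta m-2\varepsilon^2m}=e^{-\varepsilon^2m}$. Outside this event, the iterates for $x^*$ use at most $|X|+j-1\le2\varepsilon s$ indices of $S$. $\square$

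Let $\kappa_r(A)$ be the largest $s$ such that every $x^*\in\Sigma_s$ appears among $x^{(0)},\dots,x^{(r)}$.

**Corollary III.1.** *Under the assumptions of Theorem III.1, $\kappa_r(A)=\kappa(A)$ with probability at least $1-e^{-cm}$. With probability at least $1-e^{-cm/2}$, the equality persists if an oracle chooses, for each signal, the best member of a fixed list of at most $e^{cm/2}$ such schemes.*

*Proof.* Step 0 gives $\kappa_r(A)\ge\kappa(A)$, and the theorem gives the reverse inequality. Since $x^*$ does not depend on the scheme, a union bound gives the second claim. $\square$

## IV. NEARLY SQUARE MATRICES

At the other end of the range, the difficult signal traps the iteration at its starting point.

**Theorem IV.1.** *For every $\rho\in(0,1/2)$ there are $\delta_0,c>0$ with the following property. Let $A$ be standard Gaussian, with $(1-\delta_0)n\le m<n$ and $n$ large. With probability at least $1-e^{-cn}$, the iterated two stage method satisfies $\kappa_r(A)=\kappa(A)$ for every $r$ and every release size $\tau\in[\rho m,m/2)$.*

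*Proof.* Write $\ker A$ as the range of a standard Gaussian $n\times d$ matrix $G$, where $d=n-m$. Fix a small $\varepsilon>0$. If $\delta_0$ is small enough, then with probability at least $1-e^{-cn}$ we have $\|G\|\le3\sqrt n$ and

$$\big|\#\{i:(G\theta)_i\in I\}-n\gamma(I)\big|\le\varepsilon n,\qquad\Big|\sum_{i:(G\theta)_i\in I}(G\theta')_i\Big|\le\varepsilon n\tag{9}$$

for all intervals $I$, unit vectors $\theta$, and $\theta'\perp\theta$ with $\|\theta'\|\le1$. Here $\gamma$ is the standard normal law.

To see this, apply the Vapnik–Chervonenkis theorem to the rows of $G$ and to intersections of two slabs, a class of dimension $O(d)$. For the second inequality, truncate and approximate by an odd step function. The truncation error is controlled by $\|G\theta'\|^2\le9n$.

Let $s=\kappa(A)+1$, choose $(S,\sigma)$ minimizing $q$, and let $(x^*,z)$ solve (2). Rescale so that $h=z-x^*=G\theta$ with $\|\theta\|=1$. By (9), $\|h\|_1\ge n/4$. Hence $3\sqrt{sn}\ge\|h_S\|_1\ge n/8$, and $s\ge n/576$. Applying (9) again, there is an absolute $c_0>0$ with
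$$\|(G\phi)_S\|_1\ge c_0n\quad\text{for every unit }\phi.$$

By Lemma III.3, $q<1$ and $x^{(0)}=z$. Since $\kappa(A)\le m/2$, the vector $z$ has $m+1-s>\tau$ nonzero entries. Let $T$ index the $\tau$ largest, and put $U=\operatorname{supp}z\setminus T$. Then $\|h_U\|_1\le(1-\rho)\|h_S\|_1$.

By minimality of $q$, the set $S$ indexes the $s$ largest entries of $|h|$. Almost surely the nonzero magnitudes are distinct. So $S$ and $U$ are each defined by requiring $|h_i|$ to lie in an interval.

Take $v=G\phi$, where $\phi=a\theta+\theta'$ is a unit vector and $\theta'\perp\theta$. By (9), $\|v_S\|_1\ge|a|\,\|h_S\|_1-2\varepsilon n$, and
$$\Big|\sum_{i\in U}\operatorname{sign}(z_i)v_i\Big|\le|a|\,\|h_U\|_1+2\varepsilon n\le(1-\rho)\|v_S\|_1+4\varepsilon n<\|v_S\|_1,$$
provided $\varepsilon<\rho c_0/4$.

Since $z_S=0$, the objective $\|x_{T^c}\|_1$ has a positive derivative at $z$ in every feasible direction. Thus $x^{(1)}=z$, and all later iterates equal $z\ne x^*$. $\square$

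## V. RELATION TO MONTE CARLO EXPERIMENTS

Experiments such as those of [2] and [4] draw the signal independently of the matrix, so the gains they report are compatible with our results. Our signals are chosen from the matrix through (2).

Three cases remain open here.

- For intermediate ratios $m/n$, we treat only two stages. The constant $\delta_0$ given by our proofs is very small.
- In Theorem III.1, the permitted number of stages is a power of $n$ when $m\le n^{\theta}$ with $\theta<1$, but only a constant when $m/n$ is fixed. Longer runs are not covered.
- Beyond two stages, we do not treat weights that violate (W2), or that inspect the matrix other than through the iterates.
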